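\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}

\title{Scoring Rules for Many Tasks with Private Costs:\\ One Sample Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the knapsack scoring problem, a principal uses a bounded payment to induce an agent to acquire costly information on a valuable subset of $n$ tasks. \citet{hartline2023} gave a constant approximation for known costs and all-or-nothing signals, and left open the case of private costs. We solve this case up to an arbitrarily small increase in the budget, for arbitrary finite signals and monotone submodular values. If costs are independent across tasks, one sample of the cost vector suffices to build, in polynomial time, a mechanism with budget $1+\eta$ that obtains an $\Omega(\eta^5)$ fraction of the value of a principal who has budget $1$ and sees the costs. For additive values the mechanism is a single scoring rule, and for nonincreasing cost densities it needs no extra budget. With no sample, or with correlated costs, the best ratio for equally valuable tasks is $\Theta(\log n)$. If signal quality is also private, the ratio is $\Omega(\sqrt n)$. Finally, with general signals and no extra budget, the optimum is NP-hard to approximate within $n^{1-\epsilon}$ even when costs are known.
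\end{abstract}

\section{Introduction}\label{sec:intro}

Experts are often paid once for their judgments on a whole batch of questions. Suppose that a laboratory asks a specialist to predict which of many compounds will pass a later test, and offers a bonus that cannot exceed a fixed cap. The specialist decides which compounds to study. The laboratory sees only the predictions and the test results, so it cannot tell an inconclusive study from one that never took place. It also does not know what each study costs, since a question that is routine for one specialist is laborious for another. If the bonus is spread over too many questions, none is worth studying. If it is concentrated on too few, it is wasted on a specialist who could have studied many more.

With known costs, this is the \emph{knapsack scoring problem} of \citet{hartline2023}. There are $n$ independent tasks, and effort on task $j$ costs $c_j$ and yields a signal about its state. The principal commits to a scoring rule with values in $[0,1]$ and wants to maximize a submodular value $v(A)$ of the set $A$ on which the agent works. \citet{hartline2023} obtain a constant approximation when every state is a uniform bit and every signal reveals either that bit or nothing. Their open directions include private costs, general signals, and the prior-independent and sample-based versions of the problem. We address these through one question:
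\begin{center}
\emph{How much must a principal learn about the agent's costs\\ to do nearly as well as a principal who sees them?}
\end{center}

There are three obstacles. First, the cap forces the scores of different tasks to be combined nonlinearly. The risk that the agent takes on one task then changes what he earns on the others, and this effect can dwarf the gain from a weak signal. Second, the principal does not know which tasks the agent will choose, so she must offer rewards on many more tasks than the cap could support at once. Third, one agent controls all the costs. The principal cannot use reports on some tasks to price the others, as she could with separate sellers.

Our mechanism, Single-Sample Damped Betting (SSDB), lets the agent place a fair bet on each task for a quadratic fee. Bets are settled in decreasing order of their fee rates, and each is damped according to the outcomes of the earlier ones. The damping enforces the cap. The order ensures that a task keeps almost all of its stand-alone incentive, provided that the other tasks \emph{on which the agent actually works} carry a small total load (Lemma~\ref{lem:damped}). Tasks that are offered and declined carry no load. We then make load proportional to value. The agent either fills the capacity, and so delivers a target value, or works on every task that is cheap for its value (Proposition~\ref{prop:target}). Thus the principal needs to learn only the target, together with a cutoff for unusually valuable tasks. One sample is enough for both.

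\subsection{Related Work}

\paragraph{Scoring Rules for Effort.}
\citet{li2022} optimize bounded scoring rules for a single effort decision and introduce the max-over-separate rule, which we use for unusually valuable tasks. \citet{neyman2021} consider repeated sampling of one state, and \citet{liu2026} consider a risk-averse agent with a private cost for one signal. The closest work is \citet{hartline2023}. For known costs and all-or-nothing signals, they show that the better of a truncated sum of scores and a threshold rule is a constant approximation with no extra budget. Our damped sum plays the role of their truncated sum. Their mechanisms use the costs to select the tasks, whereas ours leaves the selection to the agent. \citet{saig2026} study multitask contracts in which payment depends on which tasks succeed, rather than on reported beliefs.

\paragraph{Budget-Feasible Mechanisms.}
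Procurement with private costs and a hard budget was introduced by \citet{singer2010}, and Bayesian versions appear in \citet{bei2012} and \citet{balkanski2016}. In that literature each item has its own seller and delivery is observable. We borrow Singer's idea of sharing a budget in proportion to marginal value. Here the shared resource is essentially the variance of the payment, there is one seller, and effort is hidden.

\paragraph{Mechanisms from One Sample.}
\citet{dhangwatnotai2015} show that one sample can replace a prior in revenue maximization. Our cutoff follows the single-sample prophet inequality of \citet{rubinstein2020} and the link between prophet inequalities and delegation found by \citet{kleinberg2018}. Using one mechanism for the concentrated part of the value and another for rare large items follows \citet{babaioff2014}.

\section{The Knapsack Scoring Model}\label{sec:model}

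This section defines the model and the benchmark, and bounds the benchmark by a small family of knapsack problems.

\subsection{Basics of Multi-Task Information Acquisition}

Task $j\in[n]$ has a state $\omega_j$ in a finite set $\Omega_j$, with a prior $\pi_j$ of full support. Working on $j$ gives the agent a random posterior $\mu_j$. It has finite support and mean $\pi_j$, and $\omega_j\sim\mu_j$ given $\mu_j$. We discard tasks with $\mu_j=\pi_j$ almost surely. The pairs $(\mu_j,\omega_j)$ are independent of each other and of the cost vector $c\in(0,\infty)^n$. Write $\Omega=\prod_j\Omega_j$ and $c(A)=\sum_{j\in A}c_j$.

The principal's value $v$ is monotone and submodular with $v(\emptyset)=0$. We write $v(j\mid A)=v(A\cup\{j\})-v(A)$. For computational statements, the priors and the laws of the posteriors are listed explicitly, all numbers are rational, and $v$ is given by a value oracle.

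\begin{definition}[Scoring rule]
A \emph{scoring rule with budget $B$} is a nonempty compact set $\cS$ of payment functions $S:\Omega\to[0,B]$. A \emph{mechanism with budget $B$} is a finite menu of such rules.
\end{definition}

Assigning to each belief its best function in $\cS$ gives a proper scoring rule with the same range and the same incentives. This is the revelation principle (\citealp{myerson1979}; see \citealp{chen2023} for its form in information acquisition). The interaction is as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Knapsack scoring with private costs}
\begin{enumerate}\setlength\itemsep{0pt}
\item The principal announces a mechanism, which she may have drawn at random.
\item The agent, who knows $c$, selects a rule $\cS$ from the menu and a set $A\subseteq[n]$, and bears the cost $c(A)$. The principal observes neither $c$ nor $A$.
\item The agent learns $(\mu_j)_{j\in A}$ and selects $S\in\cS$.
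\item The states are revealed. The agent receives $S(\omega)$ and the principal obtains $v(A)$.
\end{enumerate}
\end{minipage}}
\end{center}

Let $\mu^A$ be the product of $\mu_j$ for $j\in A$ and $\pi_j$ for $j\notin A$. The agent's expected payment is
\[
G_\cS(A)=\E\Big[\max_{S\in\cS}\E_{\omega\sim\mu^A}S(\omega)\Big].
\]
A \emph{best response} maximizes $G_\cS(A)-c(A)$. As usual, ties are broken in favor of the principal.

\subsection{The Benchmark and Its Knapsack Relaxation}

Let $\OPT(c)$ be the largest value $v(A)$ of a set that is a best response, under costs $c$, to some scoring rule with budget $1$. This is what a principal who sees $c$ can obtain. It is at least the value of every budget-$1$ mechanism at $c$, so a guarantee against $\E\,\OPT(c)$ also holds against the optimal Bayesian mechanism.

A \emph{bet} on task $j$ is a function $f:\Omega_j\to\mathbb R$ with $\E_{\pi_j}f=0$. A \emph{plan} assigns a bet $f_\nu$ to each posterior $\nu$ in the support of $\mu_j$. Its \emph{gain} is $\E[\E_{\mu_j}f_{\mu_j}]$ and its \emph{energy} is $\E[\E_{\pi_j}f_{\mu_j}^2]$.

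Throughout, $K\ge2$ is an integer and
\[
r=1/K,\qquad \kappa=r^4/14400,\qquad J_k=[-kr,\;1-(k-1)r]\quad(k\in[K]).
\]
The index $k$ records roughly how much an uninformed agent is paid. Define the \emph{size} of task $j$ at cost $t$, and the associated knapsack value, by
\begin{align}
\ell_j^k(t)&=t+\min\{\text{energy of a plan with values in $J_k$ and gain at least $t$}\},\label{eq:size}\\
X_k(c)&=\max\Big\{v(A):\ \sum_{j\in A}\ell_j^k(c_j)\le8\Big\}.\label{eq:knapsack}
\end{align}
The minimum of the empty set is $\infty$. Sizes are nondecreasing in $t$, and a finite size is at most $2$ because $J_k\subseteq[-1,1]$. For fixed $k$, we call task $j$ \emph{viable} under $c$ if $\ell_j^k(c_j)<\infty$.

\begin{lemma}[Knapsack relaxation]\label{lem:relax}
For every cost vector $c$, we have $\OPT(c)\le\sum_{k=1}^KX_k(c)$.
\end{lemma}

The proof is in \S\ref{app:relax}. Rational convex quadratic programs such as \eqref{eq:size} can be solved exactly in polynomial time \citep{kozlov1980}. Monotone submodular maximization under a knapsack constraint has a polynomial-time $(1-1/e)$-approximation \citep{sviridenko2004}. We can therefore compute a number $\widehat X_k(c)\in[X_k(c)/2,\,X_k(c)]$.

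\section{The SSDB Algorithm}

We outline the algorithm in \S\ref{sec:overview}, discuss what it needs to know in \S\ref{sec:knowledge}, and give its components in \S\ref{sec:details}.

\subsection{Algorithm Overview}\label{sec:overview}

By Lemma~\ref{lem:relax}, it suffices to compete with $X_k(c)$ for a random $k$. We combine two mechanisms. The \emph{target mechanism} takes a number $V$ and delivers value at least $V$ whenever $X_k(c)\ge18V/\kappa$. We set $V$ from the knapsack value of the sample. This works well unless $\E X_k(c)$ comes mostly from single tasks of very high value. The \emph{single-bet rule} covers that case by rewarding only tasks that are at least as valuable as every viable task in the sample.

\begin{algorithm}[h]
\caption{Single-Sample Damped Betting (SSDB)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the tasks, indexed so that $v(\{1\})\ge\dots\ge v(\{n\})$; an integer $K$; a sampled cost vector $c'$.
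\STATE Draw $k$ uniformly from $[K]$ and toss a fair coin.
\IF{the coin shows heads}
\STATE Announce the target mechanism with $V=\kappa\widehat X_k(c')/18$. (If $V=0$, pay nothing.)
\ELSE
\STATE Let $j'$ be the first task that is viable under $c'$, or $n+1$ if there is none.
\STATE Let $\cT$ be $\{j\in[n]:j<j'\}$ or $\{j\in[n]:j\le j'\}$, each with probability $1/2$.
\STATE Announce the single-bet rule on $\cT$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{What the Principal Must Know}\label{sec:knowledge}

\begin{assumption}[One cost sample]\label{asp}
The principal knows the law of each $(\mu_j,\omega_j)$. The costs $c_1,\dots,c_n$ are independent, with arbitrary unknown distributions. The principal observes one independent copy $c'$ of $c$.
\end{assumption}

The next two lemmas show that a constant ratio becomes impossible if we drop the sample, the independence, or the knowledge of signal quality. Both use $v(A)=|A|$, uniform binary states and all-or-nothing signals. Both cover randomized mechanisms with any budget $B$. They are proved in \S\ref{app:impossible}.

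\begin{lemma}[No sample, or correlated costs]\label{lem:correlated}
For every $n\ge2$ there are $n$ tasks and a correlated cost distribution under which every mechanism has expected value at most $(4B/\log_2n)\,\E\,\OPT(c)$. In particular, a mechanism chosen without information about the costs obtains at most $(4B/\log_2n)\,\OPT(c)$ on some fixed $c$.
\end{lemma}

\begin{lemma}[Private signal quality]\label{lem:quality}
Suppose that the agent privately knows both the cost of each task and the probability that effort reveals its state. There is a known distribution of these pairs, i.i.d.\ across tasks, under which every mechanism obtains at most a $24B/\sqrt n$ fraction of the expected value of a principal who sees them and has budget $1$.
\end{lemma}

\subsection{Components of SSDB}\label{sec:details}

Fix $k$, and let $I=(1+2r)J_k=[-\alpha,\beta]$. Then $r\le\alpha,\beta\le2$ and $\alpha+\beta\le1+4r$.

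\paragraph{Damping the Bets.}
Consider \emph{slots} $s=1,\dots,N$, each an independent copy of some task. Slot $s$ has a scale $\theta_s\in(0,1]$ and a fee rate $\gamma_s\in(0,r/4]$, and the slots are sorted so that $\gamma_1\ge\dots\ge\gamma_N$. In the \emph{damped rule}, the agent chooses a bet $f_s$ with values in $\theta_sI$ for every slot, subject to the total fee $\frac12\sum_s\gamma_s\E_{\pi_s}f_s^2$ being at most $r$. With $x_s=f_s(\omega_s)$, he is paid
\begin{equation}\label{eq:payment}
\alpha+3r+\sum_{s=1}^Nx_s\,W\Big(\sum_{i<s}x_i,\ \sum_{i<s}x_i^2\Big)-\frac12\sum_{s=1}^N\gamma_s\E_{\pi_s}f_s^2,
\qquad W(P,Q)=\frac{(1-Q/r^2)^+}{1+P^2/r^2}.
\end{equation}
Here $z^+=\max\{z,0\}$, and later $z^-=\max\{-z,0\}$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_s(\nu)=\max\big\{\E_\nu f-\gamma_s\E_{\pi_s}f^2:\ f\text{ a bet with values in }\theta_sI\big\},
\qquad \bar\Gamma_s=\E\,\Gamma_s(\mu_s).
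\end{equation}
We call $\bar\Gamma_s$ the \emph{incentive} of the slot and $\bar\Gamma_s/\gamma_s$ its \emph{load}. Let $\widehat G(A)$ be the expected payment of an agent who works on the set $A$ of slots and then bets optimally.

\begin{lemma}[Damped rule]\label{lem:damped}
The payment \eqref{eq:payment} always lies in $[0,1+9r]$. For every set $A$ of slots and every $s\notin A$,
\[
\widehat G(A\cup\{s\})-\widehat G(A)\ \ge\ \Big(1-\frac{300}{r^2}\sum_{i\in A}\frac{\bar\Gamma_i}{\gamma_i}\Big)\bar\Gamma_s .
\]
\end{lemma}

The error is relative to $\bar\Gamma_s$, however small that is, and it involves only the slots in $A$. The order of the slots is what makes this possible. A bet on slot $s$ disturbs only the later slots, and their total incentive is at most $\gamma_s$ times their total load. The disturbance is therefore small compared with the fee and the gain of the bet itself. The proof is in \S\ref{app:damped}.

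\paragraph{Choosing the Scales and Fee Rates.}
One choice of parameters serves every cost up to a given size.

\begin{lemma}[Calibration]\label{lem:calibration}
Given a task $j$ and a level $y>0$, one can compute in polynomial time a scale and a fee rate such that the load is at most $24y/r$ and the incentive is at least $(1+r)t$ for every $t>0$ with $\ell_j^k(t)\le y$.
\end{lemma}

The proof is in \S\ref{app:calibration}. Write $(j,y)$ for the resulting slot. Since $300r^{-2}\cdot24\kappa/r=r/2$ and $(1-r/2)(1+r)>1$, the two lemmas give the following. If $A$ is a set of slots whose levels sum to at most $\kappa$, and $(j,y)\notin A$, then
\begin{equation}\label{eq:profitable}
\ell_j^k(c_j)\le y\quad\Longrightarrow\quad \widehat G(A\cup\{(j,y)\})-\widehat G(A)>c_j .
\end{equation}

\paragraph{Meeting a Value Target.}
Let $\cY=\{2,1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$, and form the damped rule on the slots $[n]\times\cY$. Given $V>0$, a \emph{contract} is a possibly empty list $(j_1,y_1),\dots,(j_m,y_m)$ of slots with distinct tasks such that
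\begin{equation}\label{eq:contract}
y_i\le\frac\kappa V\,v\big(j_i\mid\{j_1,\dots,j_{i-1}\}\big)\qquad\text{for all }i .
\end{equation}
Under a contract, each listed slot is settled on the true state of its task. Every other slot is settled on a fresh independent draw from its prior. Averaging over these draws gives a scoring rule with budget $1+9r$, and the \emph{target mechanism} is the menu of all these rules. The order of the list matters only in \eqref{eq:contract}; bets are always settled in order of fee rate.

When $v$ is additive, we offer just one contract. It lists each task $j$ at the largest level $y\in\cY$ with $y\le\kappa v(\{j\})/V$, and omits $j$ if there is no such level.

\begin{proposition}[Target guarantee]\label{prop:target}
For every cost vector with $X_k(c)\ge18V/\kappa$, every best response to the target mechanism has $v(A)\ge V$. For additive $v$, the same holds when only the single contract is offered.
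\end{proposition}

The proof is in \S\ref{app:target}. No distribution of costs is involved.

\paragraph{Catching a Valuable Task.}
In the \emph{single-bet rule} on $\cT\subseteq[n]$, the agent either takes the constant payment $kr$, or picks one task $j\in\cT$ and one bet $f$ with values in $J_k$ and receives $kr+f(\omega_j)$. This is a max-over-separate rule with budget $1+r$.

\section{Theoretical Results}\label{sec:results}

Our main result is the following guarantee for SSDB.

\begin{theorem}[One sample suffices]\label{thm:main}
Let $\eta\in(0,1]$ and $K=\lceil9/\eta\rceil$. Under Assumption~\ref{asp}, Algorithm~\ref{alg} announces a mechanism with budget $1+\eta$ whose best response $A$ satisfies
\[
\E\,v(A)\ \ge\ \frac{r\kappa}{576}\,\E\,\OPT(c)\ =\ \Omega(\eta^5)\cdot\E\,\OPT(c).
\]
The expectation is over the costs, the sample and the algorithm's coins. Constructing the mechanism, checking a contract and settling the bets take time polynomial in the input size and $1/\eta$. If $v$ is additive, the mechanism is a single scoring rule.
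\end{theorem}
\begin{proof}
See \S\ref{app:main}.
\end{proof}

The ratio does not depend on the number of tasks, the state spaces, the strength of the signals or the cost distributions. The budget is respected on every outcome. We have not optimized the constant or the exponent of $\eta$. By Lemma~\ref{lem:correlated}, one is the smallest number of samples that permits a constant ratio.

The extra budget is unnecessary for many cost distributions. The three corollaries below are proved in \S\ref{app:corollaries}.

\begin{corollary}[No extra budget]\label{cor:exact}
In addition to Assumption~\ref{asp}, suppose that for some $\rho\in(0,1]$ we have $\PP(c_j\le t/2)\ge\rho\,\PP(c_j\le t)$ for all $j$ and $t$. Then one sample yields, in polynomial time, a mechanism with budget $1$ and expected value $\Omega(\rho)\cdot\E\,\OPT(c)$. Every nonincreasing density on $(0,\infty)$ satisfies the condition with $\rho=1/2$.
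\end{corollary}

Without a sample, the principal can guess the target. Assume $v\not\equiv0$, let $v_{\min}$ be the smallest positive value of a single task, and let $H=v([n])/v_{\min}$.

\begin{corollary}[No sample]\label{cor:free}
There is a polynomial-time randomized mechanism with budget $1+\eta$ that uses no information about the costs and, for every $c$, has expected value $\Omega(\eta^5)\cdot\OPT(c)/(1+\log_2H)$.
\end{corollary}

For $v(A)=|A|$ we have $H=n$. Together with Lemma~\ref{lem:correlated}, this shows that for fixed $\eta$ the optimal ratio against $\OPT$ is $\Theta(\log n)$, both without a sample and for correlated costs with a known distribution.

The results so far assume that the agent best responds, and we do not claim that he can do so in polynomial time. With known costs, \citet{hartline2023} also ask the principal to recommend the set of tasks. For general signals, that formulation changes abruptly at $\eta=0$.

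\begin{corollary}[Known costs]\label{cor:known}
Given $c$, one can compute in polynomial time a set $A$ with $v(A)=\Omega(\eta^5)\cdot\OPT(c)$ and a scoring rule with budget $1+\eta$ to which $A$ is the unique best response.
\end{corollary}

\begin{theorem}[Hardness at the exact budget]\label{thm:hard}
For every $\epsilon>0$, it is NP-hard to approximate $\OPT(c)$ within a factor $n^{1-\epsilon}$, even when $c$ is given, the states are uniform bits and $v(A)=|A|$.
\end{theorem}
\begin{proof}
See \S\ref{app:hard}.
\end{proof}

Thus, unless $\mathrm P=\mathrm{NP}$, the constant approximation of \citet{hartline2023} cannot be extended to general signals without extra budget, while any fixed amount of extra budget restores it.

\section{Conclusion}

Private independent costs reduce the principal's value by only a constant factor, given one cost sample and a slightly larger budget. Correlation between costs makes the loss logarithmic for equally valuable tasks, and private signal quality makes it polynomial. It remains open to find the best dependence on $\eta$. It is also open whether, for all-or-nothing signals and arbitrary independent costs, the optimal Bayesian mechanism can be approximated with no extra budget.

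\appendix

\section{Proof of Lemma~\ref{lem:relax}}\label{app:relax}

Let $A$ attain $\OPT(c)$ as a best response to a rule $\cS$ with budget $1$, and write $G=G_\cS$. Then $c(A)\le G(A)-G(\emptyset)\le1$. For each profile $\mu=(\mu_j)_{j\in A}$, fix an optimal payment function $S_\mu$, and let $Y=S_\mu(\omega)$ be the realized payment.

\paragraph{Projecting onto One Task.}
We use the projection method of \citet{hajek1968}. For $j\in A$, a posterior $\nu$ in the support of $\mu_j$, and $z\in\Omega_j$, set
\[
g_j(\nu,z)=\E\,S_{(\nu,\mu_{-j})}(z,\omega_{-j})\in[0,1].
\]
By independence, $g_j(\mu_j,\omega_j)=\E[Y\mid\mu_j,\omega_j]$. Let $\sigma_j^2$ be its variance. After centering, these variables are mutually orthogonal projections of $Y-\E Y$, so
\begin{equation}\label{eq:bessel}
\sum_{j\in A}\sigma_j^2\le\mathrm{Var}(Y)\le1/4 .
\end{equation}

Fix $j\in A$, write $\pi=\pi_j$, and let $a=\max_\nu\E_\pi g_j(\nu,\cdot)\in[0,1]$. An agent who skips $j$ can act as if he had seen any fixed $\nu$. Hence $G(A\setminus\{j\})\ge a$, and $\Delta:=G(A)-a\ge c_j$. The functions $h_\nu=(c_j/\Delta)(g_j(\nu,\cdot)-a)$ take values in $[-a,1-a]$ and satisfy $\E_\pi h_\nu\le0$. Moreover,
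\begin{equation}\label{eq:h}
\E[\E_{\mu_j}h_{\mu_j}]\ge c_j,\qquad \E[\E_{\mu_j}h_{\mu_j}^2]\le\sigma_j^2+c_j^2 .
\end{equation}

\paragraph{Bounding the Energy.}
We modify each $h_\nu$ twice. Both steps move values toward zero and do not decrease $\E_\nu h_\nu$, so they preserve the range and \eqref{eq:h}.

First, shrink the negative part by a common factor so that $\E_\pi h_\nu=0$. Second, let $D_\nu=\{z:\nu(z)<\pi(z)/2\}$ and
\[
t=\min\big\{\E_\pi[h_\nu^+\ind_{D_\nu}],\ \E_\pi[h_\nu^-\ind_{D_\nu^c}]\big\}.
\]
Shrink the positive part on $D_\nu$ and the negative part off $D_\nu$ so that each of these two expectations falls by $t$. The mean under $\pi$ stays zero. The mean under $\nu$ loses at most $t/2$ on $D_\nu$ and gains at least $t/2$ off $D_\nu$.

Now either $h_\nu^+$ vanishes on $D_\nu$, or $h_\nu^-$ vanishes off $D_\nu$. Since $\E_\pi h_\nu^+=\E_\pi h_\nu^-$, in both cases
\[
\E_\pi[h_\nu^+\ind_{D_\nu}]\le b_\nu:=\E_\pi[h_\nu^-\ind_{D_\nu}].
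\]
Using $\pi\le2\nu$ off $D_\nu$ and $|h_\nu|\le1$ on $D_\nu$, we get $\E_\pi h_\nu^2\le2\E_\nu h_\nu^2+2b_\nu$. Let $b=\E\,b_{\mu_j}$.

If $b\le2c_j$, then $h$ is a plan with gain at least $c_j$ and energy at most $2\sigma_j^2+2c_j^2+4c_j\le2\sigma_j^2+6c_j$.

If $b>2c_j$, use instead the bets $f_\nu=(2c_j/b)(b_\nu-h_\nu^-\ind_{D_\nu})$. They take values in $[-a,1-a]$, because $h_\nu^-\le a$ and $b_\nu\le\E_\pi h_\nu^+\le1-a$. Since $\E_\nu[h_\nu^-\ind_{D_\nu}]\le b_\nu/2$, their gain is at least $c_j$. Their energy is at most $(2c_j/b)^2b\le2c_j$.

\paragraph{Summing over Tasks.}
Choose $k(j)\in[K]$ with $(k(j)-1)r\le a\le k(j)r$. Then $[-a,1-a]\subseteq J_{k(j)}$, so $\ell_j^{k(j)}(c_j)\le2\sigma_j^2+7c_j$. By \eqref{eq:bessel} and $c(A)\le1$, these sizes sum to at most $8$. Each set $A_k=\{j\in A:k(j)=k\}$ is therefore feasible in \eqref{eq:knapsack}. Subadditivity gives $v(A)\le\sum_kv(A_k)\le\sum_kX_k(c)$. \qed

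\section{Proofs of the Impossibility Results in \S\ref{sec:knowledge}}\label{app:impossible}

By averaging, it suffices to consider a deterministic mechanism. The agent's optimal utility always lies in $[0,B]$.

\subsection{Proof of Lemma~\ref{lem:correlated}}

Let effort reveal the state of a task with certainty. Let $L=\lfloor\log_2n\rfloor$. An agent of type $i\ge0$ has cost $t_i=2^{-i-1}$ on every task. We draw $i\in\{0,\dots,L\}$ with probability proportional to $t_i$.

A principal who knows $i$ can pay $1$ for guessing the first $2^i$ states correctly, and $0$ otherwise. Working on $m$ of these tasks gives utility $2^{m-2^i}-mt_i$. This is convex in $m$, equals $1/2$ at $m=2^i$, and is at most $1/2$ at $m=0$. So the optimum $\OPT_i$ for type $i$ is at least $2^i$, and $\sum_{i\le L}t_i\OPT_i\ge(L+1)/2$.

Under a given mechanism, let type $i$ have utility $U_i$ and work on $m_i$ tasks. Type $i+1$ can imitate type $i$, so $U_{i+1}\ge U_i+m_it_i/2$. Summing gives $\sum_{i\le L}t_im_i\le2B$. The ratio of the two expected values is at most $4B/(L+1)\le4B/\log_2n$. \qed

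\subsection{Proof of Lemma~\ref{lem:quality}}

Let $p=1/(2n)$. Each task is independently \emph{sure} or \emph{rare}, with equal probability. A sure task costs $1/8$ and always reveals its state. A rare task costs $p/4$ and reveals its state with probability $p$.

A principal who sees the types can pay $1$ for a correct guess on one rare task of the agent's choice. After $m\le n$ rare tasks, one more raises the expected payment by $(p/2)(1-p)^m\ge p/4$. Working on all rare tasks is thus a best response, and her expected value is at least $n/2$.

Now fix a mechanism, and let $U(Z)$ be the agent's utility when $Z$ is the set of sure tasks. Let $j\notin Z$. If the agent does not work on $j$ at $Z$, then $U(Z\cup\{j\})\ge U(Z)$. If he does, let $\Delta$ be the increase in expected payment from learning $\omega_j$ with certainty, given his chosen rule and his other tasks. Task $j$ contributes $p(\Delta-1/4)$ to his utility, so $\Delta\ge1/4$. As a sure task it would contribute $\Delta-1/8$. Hence
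\[
U(Z\cup\{j\})-U(Z)\ge(1-p)(\Delta-1/4)+1/8\ge1/8 .
\]
Let $\xi_j=1$ if $j\in Z$ and $\xi_j=-1$ otherwise. As in the standard bound on the total influence of a monotone function \citep{odonnell2014},
\[
\sum_j\E\big[\ind\{j\notin Z\}\,(U(Z\cup\{j\})-U(Z))\big]=\E\Big[\big(U(Z)-B/2\big)\sum_j\xi_j\Big]\le\frac{B\sqrt n}2 .
\]
So the agent works on at most $4B\sqrt n$ rare tasks in expectation. His total cost is at most $B$, so he works on at most $8B$ sure tasks. The expected value is at most $12B\sqrt n$. \qed

\section{Proofs for the Components in \S\ref{sec:details}}

\subsection{Proof of Lemma~\ref{lem:damped}}\label{app:damped}

Let $u(t)=1/(1+t^2)$. Then $0<u\le1$, $|u'|\le2/3$ and $|u''|\le2$.

\paragraph{Bounding the Payment.}
Let $P_s=\sum_{i\le s}x_i$ and $Q_s=\sum_{i\le s}x_i^2$. For $\xi$ uniform on $(0,r^2)$, we have $(1-Q/r^2)^+=\PP(Q<\xi)$. So the damped sum in \eqref{eq:payment} is the average over $\xi$ of
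\[
\sum_{s\le\tau}x_s\,u(P_{s-1}/r),\qquad \tau=\max\{s\in[N]:Q_{s-1}<\xi\}.
\]
By Taylor's theorem, $x_su(P_{s-1}/r)$ differs from $r\arctan(P_s/r)-r\arctan(P_{s-1}/r)$ by at most $x_s^2/(3r)$. Since $Q_{\tau-1}<r^2$ and $|\arctan|<5/3$, the terms with $s<\tau$ have a sum of absolute value at most $2r$. The term $s=\tau$ lies in $[-\alpha,\beta]$. The fee lies in $[0,r]$. Hence the payment lies in $[0,\alpha+\beta+5r]\subseteq[0,1+9r]$.

\paragraph{Inequalities for One Bet.}
Fix a slot and drop its index. Let $\nu$ be any belief and $f$ any bet with values in $\theta I$. Write
\[
m=\E_\nu f,\qquad q=\E_\pi f^2,\qquad \Gamma=\Gamma(\nu)\ge0,\qquad d=\frac{|m|}r+\frac{2\E_\nu f^2}{r^2}.
\]
We have $|f|\le2\theta$, $[-r\theta,r\theta]\subseteq\theta I$ and $\gamma\le r/4\le1/8$. So $f/4$, $\pm rf/2$ and $\gamma(f^2-q)$ are all feasible in \eqref{eq:Gamma}. The first gives
\begin{equation}\label{eq:mplus}
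m^+\le4\Gamma+\gamma q/4 .
\end{equation}
The second gives $r|m|\le2\Gamma+\gamma r^2q/2\le\Gamma/\gamma+q$. The third gives $\gamma(\E_\nu f^2-q)\le\Gamma+4\gamma^3q$, and thus $\E_\nu f^2\le\Gamma/\gamma+2q$. Together,
\begin{equation}\label{eq:d}
d\le(3\Gamma/\gamma+5q)/r^2 .
\end{equation}

\paragraph{The Effect of One Bet on the Others.}
Under a product belief, define $m_i,q_i,\Gamma_i,d_i$ as above for each slot, and let $w_i=\E\,W(P_{i-1},Q_{i-1})\in[0,1]$. By independence, the expected payment is $\alpha+3r+U$, where
\[
U=\sum_i\big(m_iw_i-\gamma_iq_i/2\big).
\]
The numerator of $W$ is $r^{-2}$-Lipschitz in $Q$. With the bounds on $u$, this shows that for all real $P,x$ and all $Q\ge0$,
\[
\big|W(P+x,Q+x^2)-W(P,Q)-x\,\partial_PW(P,Q)\big|\le2x^2/r^2,\qquad |\partial_PW(P,Q)|\le1/r .
\]
Apply this with $x=x_i$, which is independent of the other outcomes, and take expectations. We obtain:
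\begin{equation}\label{eq:influence}
\text{replacing $f_i$ by $0$ changes $w_l$ by at most $d_i$ if $l>i$, and not at all if $l\le i$.}
\end{equation}
Removing the bets one at a time and using $W(0,0)=1$ gives $w_l\ge1-\sum_id_i$ for every $l$.

\paragraph{Optimal Bets Are Small.}
Condition on $(\mu_i)_{i\in A}$, with the prior as the belief on every other slot. Then $\Gamma_i=0$ for $i\notin A$. Let
\[
\zeta=r^{-2}\sum_{i\in A}\Gamma_i/\gamma_i ,
\]
and suppose for now that $\zeta\le1/300$. Let $(f_i)$ be optimal bets. Canceling all bets from slot $i$ onward is feasible and leaves the earlier terms of $U$ unchanged. Hence $\sum_{l\ge i}(m_lw_l-\gamma_lq_l/2)\ge0$. Since $m_lw_l\le m_l^+-m_l^-w_l$, \eqref{eq:mplus} yields
\begin{equation}\label{eq:suffix}
\sum_{l\ge i}\big(\gamma_lq_l/4+m_l^-w_l\big)\le4\sum_{l\ge i}\Gamma_l\qquad\text{for every }i .
\end{equation}
Multiply \eqref{eq:suffix} by $1/\gamma_i-1/\gamma_{i-1}\ge0$, with the convention $1/\gamma_0=0$, and sum over $i$. This gives $\sum_lq_l\le16r^2\zeta$. The total fee is therefore at most $(r/8)\cdot16r^2\zeta\le r/2$. By \eqref{eq:d} we also have $\sum_ld_l\le83\zeta$, so
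\begin{equation}\label{eq:w}
w_l\ge1-83\zeta\ge1/2\qquad\text{for every }l .
\end{equation}
In particular $m_l^-\le2m_l^-w_l$. Using \eqref{eq:mplus}, \eqref{eq:suffix} and $\gamma_l\le\gamma_s$ for $l>s$, we get
\begin{equation}\label{eq:later}
\sum_{l>s}|m_l|\le\sum_{l>s}\big(4\Gamma_l+\gamma_lq_l/4+2m_l^-w_l\big)\le12\sum_{l>s}\Gamma_l\le12\gamma_sr^2\zeta .
\end{equation}
The belief on slot $s$ is the prior, so $m_s=0$ and $d_s=2q_s/r^2$. By \eqref{eq:influence} and \eqref{eq:later}, canceling $f_s$ changes $U$ by at least $\gamma_sq_s(1/2-24\zeta)\ge0$. We may thus choose the optimal bets with $f_s=0$. The bounds above hold for this choice, as they do for every optimal choice.

\paragraph{Adding Slot $s$.}
Now let the agent also learn $\mu_s$. Because $f_s=0$, his old bets keep their expected payment. Let him add a bet that attains $\Gamma_s:=\Gamma_s(\mu_s)$, so that $m_s=\Gamma_s+\gamma_sq_s$. Its fee is at most $(r/8)\cdot4=r/2$, so the new bets are feasible. By \eqref{eq:d}, \eqref{eq:influence}, \eqref{eq:w} and \eqref{eq:later}, $U$ increases by at least
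\begin{align*}
&(\Gamma_s+\gamma_sq_s)(1-83\zeta)-\gamma_sq_s/2-12\zeta(3\Gamma_s+5\gamma_sq_s)\\
&\qquad=(1-119\zeta)\Gamma_s+(1/2-143\zeta)\gamma_sq_s\ \ge\ (1-300\zeta)\Gamma_s .
\end{align*}
Averaged over $\mu_s$, the increase is at least $(1-300\zeta)\bar\Gamma_s$. This bound also holds when $\zeta>1/300$, since it is then nonpositive and the agent can ignore $\mu_s$. Averaging over $(\mu_i)_{i\in A}$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:calibration}}\label{app:calibration}

Write $\bar\Gamma(\theta,\gamma)$ for the incentive of task $j$ with the given parameters, and let $\lambda=24y/r$. Halving every bet shows that
\begin{equation}\label{eq:halving}
\bar\Gamma(\theta/2,\gamma)\ge\bar\Gamma(\theta,\gamma)/2,\qquad \bar\Gamma(\theta,2\gamma)\ge\bar\Gamma(\theta,\gamma)/2 .
\end{equation}
Let $\gamma$ be the largest element of $\{r/4,r/8,\dots\}$ with $\bar\Gamma(1,\gamma)\ge\gamma\lambda/4$. Then let $\theta$ be the largest element of $\{1,1/2,\dots\}$ with $\bar\Gamma(\theta,\gamma)\le\gamma\lambda$.

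Both searches take polynomially many steps. Indeed, $\bar\Gamma(1,r/4)$ is positive, as one sees by betting a small multiple of $\mu_j/\pi_j-1$. It has polynomial bit length because it is the value of a rational convex quadratic program. Also $\bar\Gamma(1,\gamma)\ge\bar\Gamma(1,r/4)$ and $\bar\Gamma(\theta,\gamma)\le2\theta$.

The load is at most $\lambda$ by construction. We record two more facts.
\begin{enumerate}
\item[(i)] $\bar\Gamma(\theta,\gamma)\ge\gamma\lambda/4$. For $\theta=1$ this is the choice of $\gamma$. For $\theta<1$ it follows from $\bar\Gamma(2\theta,\gamma)>\gamma\lambda$ and \eqref{eq:halving}.
\item[(ii)] If $\gamma<r/4$, then $\theta=1$, because $\bar\Gamma(1,\gamma)\le2\bar\Gamma(1,2\gamma)<\gamma\lambda$.
\end{enumerate}
Suppose that $\ell_j^k(t)\le y$. Then $t\le y$, and some plan with values in $J_k$ has gain at least $t$ and energy at most $y$. If $\gamma\ge rt/(4y)$, then (i) gives $\bar\Gamma(\theta,\gamma)\ge3t/2\ge(1+r)t$. Otherwise $\gamma<r/4$, so $\theta=1$ by (ii). Multiplying the plan by $1+2r\le2$ then gives
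\[
\bar\Gamma(1,\gamma)\ge(1+2r)t-4\gamma y\ge(1+r)t .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:target}}\label{app:target}

For each viable task $j$, let $y_j^*$ be the smallest level in $\cY$ that is at least $\ell_j^k(c_j)$. It exists because finite sizes are at most $2$, and it satisfies $y_j^*\le2\ell_j^k(c_j)+1/n$. We first show that for every $A\subseteq[n]$,
\begin{equation}\label{eq:addable}
v(A)<V\quad\Longrightarrow\quad y_j^*\le\frac\kappa V\,v(j\mid A)\ \text{ for some viable }j\notin A .
\end{equation}
Suppose not, and let $A^*$ attain $X_k(c)$. Its tasks are viable, so monotonicity and submodularity give
\[
X_k(c)\le v(A)+\sum_{j\in A^*\setminus A}v(j\mid A)<V+\frac V\kappa\sum_{j\in A^*}\Big(2\ell_j^k(c_j)+\frac1n\Big)\le\frac{18V}\kappa .
\]
This contradicts the hypothesis and proves \eqref{eq:addable}.

Consider any contract and any set $A$ of tasks. Given the agent's information, the states on which the slots are settled are independent. A listed slot whose task $j$ is in $A$ has law $\mu_j$, and every other slot has its prior law. So the expected payment is $\widehat G(\widehat A)$, where $\widehat A$ is the set of listed slots whose tasks are in $A$.

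Suppose that a best response has $v(A)<V$. Costs are positive, so every task in $A$ is listed. Delete the other tasks from the list. By submodularity the result is still a contract, and the agent's utility is unchanged. Summing \eqref{eq:contract} shows that the levels in $\widehat A$ total at most $\kappa v(A)/V<\kappa$. Take $j$ from \eqref{eq:addable}. Appending $(j,y_j^*)$ gives a contract, and by \eqref{eq:profitable}, working on $A\cup\{j\}$ under this contract is strictly better. This is a contradiction.

For additive $v$ and the single contract, the levels in $\widehat A$ again total at most $\kappa v(A)/V<\kappa$. The task $j$ from \eqref{eq:addable} is already listed, at a level of at least $y_j^*$. So \eqref{eq:profitable} gives the same contradiction without changing the contract. \qed

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

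We have $\eta/10\le r\le\eta/9$, so both branches of the algorithm have budget at most $1+9r\le1+\eta$. There are $O(n\log(2n))$ slots, each computed by Lemma~\ref{lem:calibration}. A contract is checked with $O(n)$ value queries. Bets are settled by drawing the states of the unlisted slots and evaluating \eqref{eq:payment}.

It remains to bound the value. Fix $k$, and write $X=X_k(c)$ and $X'=X_k(c')$. Let $M$ be the largest value $v(\{j\})$ of a task that is viable under $c$, with $M=0$ if there is none.

\paragraph{The Target Mechanism.}
If $X\ge X'>0$, then $X\ge\widehat X_k(c')=18V/\kappa$, and Proposition~\ref{prop:target} gives $v(A)\ge V\ge\kappa X'/36$. Since $X$ and $X'$ are exchangeable, this branch has expected value at least
\begin{equation}\label{eq:branch1}
\frac\kappa{36}\,\E[X'\ind\{X\ge X'\}]\ge\frac\kappa{72}\,\E\min\{X,X'\}.
\end{equation}

\paragraph{The Single-Bet Rule.}
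Let $e_j\ge0$ be the maximum of $\E_{\mu_j}f$ over bets with values in $J_k$. Task $j$ is viable exactly when $c_j\le\E e_j$. The expected payment for working on $A$ is $kr+\E\max_{j\in A\cap\cT}e_j$, where an empty maximum is zero. Task $j$ adds at most $\E e_j$ to this, so a best response contains only viable tasks of $\cT$. If $j$ is the only viable task in $\cT$, then $\{j\}$ is a best response and the principal obtains $v(\{j\})$.

Call a task \emph{marked} if it is viable under $c$ or under $c'$, and condition on the set of marked tasks. If this set is empty, then $M=0$. Otherwise let $j$ be the first marked task, so that $v(\{j\})\ge M$, and let $i$ be the second one, if it exists. The pairs $(c_l,c_l')$ remain independent across $l$, and each remains exchangeable. So with probability at least $1/4$, task $j$ is viable under $c$ and task $i$, if it exists, is viable under $c'$.

On this event, one of the two choices of $\cT$ has $j$ as its only task viable under $c$. If $j$ is viable under $c'$, then $j'=j$ and the choice that includes $j'$ works. Otherwise $j'$ is $i$, or $n+1$ if there is no second marked task, and the choice that excludes $j'$ works. Hence this branch has expected value at least
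\begin{equation}\label{eq:branch2}
\E M/8 .
\end{equation}

\paragraph{Combining the Two Bounds.}
We claim that
\begin{equation}\label{eq:symmetrization}
\E X\le4\,\E\min\{X,X'\}+\E M .
\end{equation}
Let $A^*$ attain $X$. For $j\in A^*$, let $a_j=v(j\mid A^*\cap[j-1])$. Then $0\le a_j\le M$ and $\sum_ja_j=X$. By submodularity,
\begin{equation}\label{eq:weights}
v(A)\ge\sum_{j\in A}a_j\qquad\text{for every }A\subseteq A^* .
\end{equation}
Draw independent uniform signs $\xi_j$, and exchange $c_j$ with $c_j'$ whenever $\xi_j=-1$. Because costs are independent across tasks, the resulting pair $(\tilde c,\tilde c')$ has the same law as $(c,c')$. The tasks of $A^*$ with sign $+1$ are feasible in \eqref{eq:knapsack} for $\tilde c$, and those with sign $-1$ are feasible for $\tilde c'$. By \eqref{eq:weights},
\[
\min\{X_k(\tilde c),X_k(\tilde c')\}\ge\frac12\Big(X-\Big|\sum_{j\in A^*}\xi_ja_j\Big|\Big).
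\]
Over the signs, the absolute value has expectation at most $(\sum_ja_j^2)^{1/2}\le\sqrt{XM}\le(X+M)/2$. Thus $\E\min\{X,X'\}\ge(\E X-\E M)/4$, which is \eqref{eq:symmetrization}.

By \eqref{eq:branch1}, \eqref{eq:branch2} and \eqref{eq:symmetrization}, the average of the two branches is at least $\kappa\,\E X/576$. Averaging over $k$ gives
\begin{equation}\label{eq:final}
\E\,v(A)\ge\frac{r\kappa}{576}\sum_{k=1}^K\E X_k(c),
\end{equation}
and Lemma~\ref{lem:relax} finishes the proof. \qed

\subsection{Proofs of the Corollaries}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Run SSDB with $\eta=1$ on the sample $2c'$, and halve all payments. The budget is $1$, and an agent with costs $c$ acts as an agent with costs $2c$ would have acted before the halving. By \eqref{eq:final} and Lemma~\ref{lem:relax}, it suffices to show that $\E X_k(2c)\ge\rho\,\E X_k(c)$.

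Independently for each task, let $\bar c_j=c_j$ with probability $\rho$, and let $\bar c_j=\infty$ (with infinite size) otherwise. By \eqref{eq:weights}, $\E X_k(\bar c)\ge\rho\,\E X_k(c)$. The hypothesis says that $\PP(2c_j\le t)\ge\PP(\bar c_j\le t)$ for all finite $t$. Both vectors have independent coordinates and $X_k$ is nonincreasing in each cost, so $\E X_k(2c)\ge\E X_k(\bar c)$. Finally, a nonincreasing density has a concave distribution function that vanishes at $0$, which gives $\rho=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Let $K=\lceil9/\eta\rceil$. Draw $k\in[K]$ and $i\in\{0,\dots,\lfloor\log_2H\rfloor\}$ uniformly, and announce the target mechanism with $V=\kappa2^iv_{\min}/18$. If $X_k(c)>0$, then $v_{\min}\le X_k(c)\le v([n])$, so some $i$ has $X_k(c)/2<2^iv_{\min}\le X_k(c)$. For that $i$, Proposition~\ref{prop:target} gives value at least $\kappa X_k(c)/36$. By Lemma~\ref{lem:relax}, the expected value is at least $r\kappa\,\OPT(c)/(36(1+\log_2H))$.
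\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
Let $K=\lceil9/\eta\rceil$, and choose $k$ to maximize $\widehat X_k(c)$. Set $V=\kappa\widehat X_k(c)/18\ge r\kappa\,\OPT(c)/36$. The case $V=0$ is trivial. Otherwise, start from the empty set and add tasks given by \eqref{eq:addable} until the value reaches $V$. The levels $y_j^*$ of all added tasks but the last sum to less than $\kappa$.

Let $A$ be the more valuable of two sets: the last task alone, or all the earlier tasks. Then $v(A)\ge V/2$. Use the damped rule on the slots $(j,y_j^*)$ with $j\in A$. Every proper subset of $A$ has total level less than $\kappa$, so by \eqref{eq:profitable} it is strictly improved by adding another task of $A$. Tasks outside $A$ do not affect the payment. Hence $A$ is the unique best response.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

For every $\epsilon>0$, it is NP-hard to approximate the independence number of an $n$-vertex graph within $n^{1-\epsilon}$ \citep{zuckerman2007}. By adding a vertex adjacent to all others, we may assume that no vertex is isolated. We build an instance in which a set is a best response to some rule exactly when it is independent. For convenience we use payments in $[-1,1]$; shifting the payments and halving payments and costs gives budget $1$.

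\paragraph{Construction.}
Number the edges $1,\dots,m$, and let $R=10n+1$ and $p=R^{-m-1}$. Each vertex $j$ is a task with a uniform state $\omega_j\in\{\pm1\}$. We identify a posterior with its mean $\xi_j$. For each edge $e$ incident to $j$, let $\xi_j$ equal $R^{-2e}$ or $-R^{-2e}$, each with probability $pR^e/2$. Otherwise let $\xi_j=0$. This is a valid distribution because $\sum_epR^e<1$, and $|\xi_j|\le1/4$. Set
\[
c_j=\E|\xi_j|-p^2/5 ,
\]
which is positive because $\E|\xi_j|\ge pR^{-m}=p^2R$. All numbers have polynomial bit length. For $i\ne j$,
\begin{equation}\label{eq:overlap}
\E\min\{|\xi_i|,|\xi_j|\}=p^2\sum_{e\ni i}\ \sum_{e'\ni j}R^{-|e-e'|}.
\end{equation}

\paragraph{Independent Sets Can Be Induced.}
Let $A$ be independent, and use the rule $\{\pm\omega_j:j\in A\}\cup\{0\}$. Working on $A'\subseteq A$ pays $\E\max_{i\in A'}|\xi_i|$. Adding $j\in A\setminus A'$ raises this by at least
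\[
\E|\xi_j|-\sum_{i\in A\setminus\{j\}}\E\min\{|\xi_i|,|\xi_j|\}\ \ge\ \E|\xi_j|-p^2\cdot n\cdot\frac2{R-1}\ =\ c_j .
\]
The inequality uses \eqref{eq:overlap} and two facts: $j$ has at most $n$ edges, and every edge meets at most one vertex of $A$. So $A$ is a best response.

\paragraph{Other Sets Cannot.}
Suppose that a best response $A$ to some rule contains adjacent tasks $i$ and $j$. Writing $G$ for the expected payment, we have
\[
c_i+c_j\le2G(A)-G(A\setminus\{i\})-G(A\setminus\{j\}).
\]
An agent who skips one of the two tasks can draw a fictitious posterior for it from the correct law, and then act as if he had worked on $A$. Condition on the whole profile of posteriors, and let $\varphi(\omega_i,\omega_j)\in[-1,1]$ be the chosen payment averaged over the other states. With respect to the uniform distribution, $(\omega_i,\omega_j)$ has density $(1+\xi_i\omega_i)(1+\xi_j\omega_j)$ when both posteriors are real. The density is $1+\xi_j\omega_j$ when $i$ is skipped, and $1+\xi_i\omega_i$ when $j$ is skipped. The right side above is therefore at most the expectation of
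\begin{align*}
\E_{\mathrm{unif}}\big[\varphi\cdot(\xi_i\omega_i+\xi_j\omega_j+2\xi_i\xi_j\omega_i\omega_j)\big]
&\le\max\{|\xi_i|,|\xi_j|\}+2|\xi_i\xi_j|\\
&\le|\xi_i|+|\xi_j|-\tfrac12\min\{|\xi_i|,|\xi_j|\}.
\end{align*}
The common edge contributes $p^2$ to \eqref{eq:overlap}. Hence $c_i+c_j\le\E|\xi_i|+\E|\xi_j|-p^2/2$, which contradicts $c_i+c_j=\E|\xi_i|+\E|\xi_j|-2p^2/5$.

Thus $\OPT(c)$ equals the independence number of the graph. \qed

\end{document}
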